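# Secrecy Capacity under Tsallis Divergence of Order Above One: Nonadditivity and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When leakage is measured by mutual information, the secrecy capacities of independent parallel wiretap channels add up. We show that this fails for finite memoryless classical channels with stochastic encoders when leakage is measured by the Tsallis or Rényi divergence of any order $\alpha\in(1,\infty)$, or by $D_\infty$. For every $\eta>0$ we construct pairs of channels, with arbitrarily large input alphabet $\mathcal X$, that together carry perfectly secret messages at a rate $c_\eta\log|\mathcal X|$ with $c_\eta>0$. Their separate capacities sum to at most $\eta$ times that rate. As an application, the single-letter rate that Kavian et al. propose as a candidate for the capacity can fall short of it by an arbitrarily large factor, and by an amount linear in $\log|\mathcal X|$. Each example works for all $\alpha\ge 1+K_\eta/\log|\mathcal X|$, where $K_\eta$ depends only on $\eta$. Linear gaps are impossible when $(\alpha-1)\log|\mathcal X|\to0$.

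## I. Introduction

A secrecy criterion compares the joint distribution of a message and an eavesdropper's observation with a product distribution. Two families of divergences used for this purpose are those of Rényi and Tsallis,
$$
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha},\qquad
T_\alpha(P\|Q)=\frac{2^{(\alpha-1)D_\alpha(P\|Q)}-1}{\alpha-1}.
$$
For a fixed finite order, one tends to zero exactly when the other does. At infinite order one uses $D_\infty(P\|Q)=\log\max_xP(x)/Q(x)$. Orders above one give stronger guarantees than mutual information, since they penalize rare but revealing observations.

Yu and Tan [2] studied the wiretap channel under $D_\alpha$ for orders up to two and for order infinity, and stated single-letter capacity formulas. Kavian, Mojahedian, Yassaee, Mirmohseni and Aref [1] extended the output statistics of random binning [3] to $T_\alpha$. They obtained the same achievable rate at every order and proposed it as a candidate for the capacity when $\alpha\in(2,\infty)$. The associated resolvability problem has a single-letter solution at every order [4]. Coset codes under Rényi secrecy are studied in [5], [6].

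This paper asks how far the rate of [1] can be improved, and whether any correct formula can behave like the ordinary one. The ordinary secrecy capacity [7], [8] is additive over independent parallel channels [9]. We prove that, at every order $\alpha>1$, the secrecy capacity $C_\alpha$ of finite memoryless channels with stochastic encoders is not. For every $\eta>0$ there are channels with
$$
C_\alpha(W_1)+C_\alpha(W_2)\le\eta\,C_\alpha(W_1\times W_2),\qquad C_\alpha(W_1\times W_2)\ge c_\eta\log|\mathcal X|>0 .
$$
This concerns the operational capacity, so it rules out every additive formula, even as a constant-factor approximation. The construction also gives a single channel on which the rate of [1] is an arbitrarily small fraction of the capacity. In both cases the gap is linear in $\log|\mathcal X|$, the largest possible order of growth.

The closest earlier results concern other models. The private capacity of quantum channels is nonadditive [10], with a gap that can be linear in the logarithm of the input dimension [11], and it can be superactivated [12], [13]. Classically, joint coding is known to help for compound channels [14] and in the presence of a jammer [15], [16]. Our channels have fixed, known transition probabilities and one passive eavesdropper.

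The joint code is simple. It combines additive secret sharing with the coset argument of Ozarow and Wyner [17]. The main work is a converse for each channel separately, valid for all encoders and blocklengths. We use the collision estimate of privacy amplification [18] to reduce it to a problem about approximately supermodular set functions. We then solve that problem by a different argument for each channel. Both arguments select sets of coordinates with a large entropy deficiency, an idea related to the density-restoring partitions of [19].

Section II gives the definitions, and Section III constructs the two channels and their joint code. Section IV proves the converse. Section V derives the main results, Theorems 3–5, and Section VI concludes.

## II. Preliminaries

### A. Notations and Definitions

All alphabets are finite, $\log$ is to base two, and $[n]=\{1,\dots,n\}$. We write $\alpha'=\alpha/(\alpha-1)$, with $\alpha'=1$ for $\alpha=\infty$. An expression such as $p(X|M)$ is a probability mass function evaluated at its random arguments. Ties in every optimization are broken by a fixed rule.

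A code for a wiretap channel $W=p_{YZ|X}$ has a uniform message $M$, a stochastic encoder, and a decoder that observes $Y^n$. The channel $W_1\times W_2$ uses $W_1$ and $W_2$ once each, independently.

**Definition 1.** For $\alpha\in(1,\infty]$, each capacity below is the supremum of the rates achievable with vanishing average error probability under the stated condition. Here $p_Z$ is the output distribution induced by some input distribution, which the code designer may choose.

| Capacity | Secrecy condition |
|---|---|
| $C_{\rm p}$ | $p_{MZ^n}=p_M\,p_Z^{\otimes n}$ |
| $C_\alpha$ | $D_\alpha(p_{MZ^n}\Vert p_M\,p_Z^{\otimes n})\to0$ |
| $\overline C_\alpha$ | $\frac1n\min_QD_\alpha(p_{MZ^n}\Vert p_M\,Q)\to0$, with $Q$ ranging over all distributions on $\mathcal Z^n$ |
| $C_1$ | $\frac1nI(M;Z^n)\to0$ |

The capacity $C_\alpha$ is the one considered in [1]. The minimum defining $\overline C_\alpha$ is Sibson's mutual information. Clearly
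$$
C_{\rm p}\le C_\alpha\le\overline C_\alpha\le C_1.\tag{1}
$$
For our examples, the lower bounds are on $C_{\rm p}$ and the upper bounds are on $\overline C_\alpha$. The results therefore do not depend on the normalization of the leakage or on the choice of reference distribution.

**Definition 2.** For a joint distribution $p_{UX}$, let
$$
R'_\alpha=\max_{\tau_{Z|UX}}\Big[D(\tau_{Z|U}\|p_Z\,|\,p_U)-\alpha'D(\tau_{Z|UX}\|p_{Z|X}\,|\,p_{UX})\Big],\tag{2}
$$
where $\tau_{Z|U}$ is computed from $p_{UX}\tau_{Z|UX}$. Let $F_\alpha(W)$ be the supremum of $I(U;Y)-R'_\alpha$ over $p_{UX}$ with $|\mathcal U|\le|\mathcal X|+1$.

The following known results are used only in Section V-C.

- $F_\alpha\le C_\alpha$ for $\alpha\in(1,\infty)$ [1, Theorem 9].
- $C_1=\max[I(U;Y)-I(U;Z)]$ over $p_{UX}$ with $|\mathcal U|\le|\mathcal X|$ [8], [20, Theorem 22.1].
- $C_1(W_1\times W_2)=C_1(W_1)+C_1(W_2)$ [9].

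### B. Some useful inequalities

If $\Lambda_1,\dots,\Lambda_m$ are nonnegative random variables, Jensen's inequality gives
$$
\mathbb E\max_j\log\Lambda_j\le\log\sum_j\mathbb E\Lambda_j.\tag{3}
$$
For a sum $\zeta$ of independent $[0,1]$-valued variables, the Chernoff bounds state that
$$
\mathbb P[\zeta>2\mu]\le e^{-\mu/3}\ \text{ if }\mathbb E\zeta\le\mu,\qquad
\mathbb P[\zeta<\mu/2]\le e^{-\mu/8}\ \text{ if }\mathbb E\zeta\ge\mu.\tag{4}
$$

## III. Two wiretap channels

Fix an integer $w\ge4$ and set
$$
b=\frac1{80w},\qquad s=6w^2,\qquad k=80w^3,\qquad r=kw,\qquad N=4w^2r^3.\tag{5}
$$
Let $q\ge6N$ be a prime power and $L=\log q$. Both channels have input alphabet $\mathcal X=(\mathbb F_q^3)^N$. We call the $N$ components of an input *cells*. All channel randomness is independent of the input and is drawn afresh at each use.

**The receiver.** The channel draws a set $B\subseteq[N]$. For each $j\in B$, it draws an independent uniform one-dimensional subspace $\ell_j\subset\mathbb F_q^3$. The output is
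$$
Y=\big(B,\ (\ell_j,\ x_j+\ell_j)_{j\in B}\big).
$$

**The eavesdropper.** Independently, the channel draws a *mode* $(J,t)$ uniformly from a list $\Sigma$, where $J\subseteq[N]$ and $0\le t\le3|J|$. It takes a fixed Reed–Solomon code of length $3|J|$ and dimension $t$, and multiplies its coordinates by independent uniform nonzero scalars. Call the resulting subspace $V$, with $V=\{0\}$ if $t=0$. The output is
$$
Z=(J,\ t,\ V,\ x_J+V).
$$

**Definition 3.** In $W_1$, the set $B$ contains each cell independently with probability $b$, and
$$
\Sigma=\{(J,0):|J|\le s\}\ \cup\ \{(J,3k):|J|>3k\}.
$$
In $W_2$, the set $B$ consists of one uniformly chosen cell, and
$$
\Sigma=\{(\emptyset,0)\}\ \cup\ \{(J,3s):s<|J|\le k\}.
$$
In both cases $|\Sigma|\le2^N$.

**Lemma 1.** *The random subspaces have the following properties.*

1. *For $v\ne0$, $\mathbb P[v\in\ell_j]\le q^{-2}$.*
2. *The projection of $V$ on any set of at most $t$ coordinates is onto.*
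3. *For $v\ne0$, $\mathbb P[v\in V]\le2q^{t-3|J|}$.*

The proof is in Appendix A. The two lists of modes are interlaced: whichever modes occur, one of the two subspaces is large enough to hide all cells read on both channels.

**Theorem 1.** *The channels of Definition 3 satisfy $C_{\rm p}(W_1\times W_2)\ge bL$.*

*Proof.* To send $u\in\mathcal X$, draw $X'$ uniformly from $\mathcal X$. Feed $X'$ to $W_1$ and $u-X'$ to $W_2$.

Every pair of modes $(J_1,t_1)$, $(J_2,t_2)$ satisfies
$$
3|J_1\cap J_2|\le\max\{t_1,t_2\}.\tag{6}
$$
This is clear if $J_2=\emptyset$. Otherwise, either $|J_1|\le s=t_2/3$ or $|J_2|\le k=t_1/3$.

Let $\bar V_\theta=\{x\in\mathcal X:x_{J_\theta}\in V_\theta\}$ for $\theta=1,2$. The sum $\bar V_1+\bar V_2$ contains every vector that vanishes on $J_1\cap J_2$. By (6) and Lemma 1, it also projects onto those cells. Hence $\bar V_1+\bar V_2=\mathcal X$.

It follows that, given the modes and subspaces, $(X'+\bar V_1,\ u-X'+\bar V_2)$ is uniform on $\mathcal X/\bar V_1\times\mathcal X/\bar V_2$. Thus, for every $u$, the eavesdropper's output has exactly the distribution produced by two independent uniform inputs.

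Now let $U$ be uniform on $\mathcal X$. With probability $b$, the cell $j$ received through $W_2$ is also received through $W_1$. The receiver then adds the two cosets and learns $U_j$ modulo a subspace of dimension at most two. So $I(U;Y_1,Y_2)\ge bL$. An ordinary channel code for $U\to(Y_1,Y_2)$, with a fresh $X'$ at each use, completes the proof. ∎

## IV. Statistics of the channel outputs

This section shows that neither channel alone comes close to the rate of Theorem 1 when $w$ and $q$ are large.

**Theorem 2.** *Let $W$ be either channel of Definition 3, let $\alpha\in(1,\infty]$, and put*
$$
\delta_\alpha=\frac{2L}{w^2}+4rN\sqrt L+\alpha'N.
$$
*For every $n$, every joint distribution of $(M,X^n)$, and every distribution $Q$ on $\mathcal Z^n$,*
$$
I(M;Y^n)\le D_\alpha(p_{MZ^n}\|p_MQ)+n\delta_\alpha.\tag{7}
$$
*Moreover, for every $p_{UX}$, with $\mathcal U$ of any finite size,*
$$
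I(U;Y)\le R'_\alpha+\delta_\alpha.\tag{8}
$$

Fix the distribution of $(M,X^n)$. Let $\Omega=[n]\times[N]$ index all cells of the block, and write $X_S$ for the cells in $S\subseteq\Omega$. Let $S_i$ be the part of $S$ in use $i$, and let $S_{\mathcal K}$ be its part in the uses $\mathcal K\subseteq[n]$. From now on, $B\subseteq\Omega$ is the set of all cells sampled for the receiver. A mode sequence $\sigma=(J_i,t_i)_{i\le n}$ similarly determines a set $J\subseteq\Omega$.

### A. Choosing the modes

At orders above one, secrecy must also hold for unlikely mode sequences. In effect, the modes may be chosen after the message and the input are known, at a cost of $\alpha'N$ bits per use.

For each $\sigma\in\Sigma^n$, let $Z^\sigma$ be an eavesdropper output generated from $X^n$ with the modes fixed to $\sigma$. Define
$$
\imath(m,z)=\log\frac{p_{Z^n|M}(z|m)}{p_{Z^n}(z)},\qquad
\Gamma=\mathbb E\max_{\sigma}\imath(M,Z^\sigma).
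$$

**Lemma 2.** *We have $\Gamma\le D_\alpha(p_{MZ^n}\|p_MQ)+\alpha'nN$. If $n=1$ and $M=U$, then also $\Gamma\le R'_\alpha+\alpha'N$.*

*Proof.* Since the modes are uniform, every nonnegative function $\varphi$ satisfies $\sum_\sigma\mathbb E\varphi(M,Z^\sigma)=|\Sigma|^n\,\mathbb E\varphi(M,Z^n)$. By (3),
$$
\mathbb E\max_\sigma\log\varphi(M,Z^\sigma)\le nN+\log\mathbb E\varphi(M,Z^n).
$$
We may assume the divergence is finite. Taking $\varphi=(p(z|m)/Q(z))^{\alpha-1}$ and then $\varphi=Q(z)/p(z)$ gives
$$
\mathbb E\max_\sigma\log\frac{p(Z^\sigma|M)}{Q(Z^\sigma)}\le D_\alpha(p_{MZ^n}\|p_MQ)+\frac{nN}{\alpha-1},\qquad
\mathbb E\max_\sigma\log\frac{Q(Z^\sigma)}{p(Z^\sigma)}\le nN.
$$
For $\alpha=\infty$, the first inequality holds by definition. Adding the two proves the first claim.

For the second, let $\tau_{Z|UX}$ be the conditional distribution of the $Z^\sigma$ that attains the maximum in $\Gamma$. Then $\tau(z|u,x)\le|\Sigma|\,p(z|x)$, so the second divergence in (2) is at most $N$. The first equals $D(\tau_{Z|U}\|p_{Z|U}|p_U)+\Gamma\ge\Gamma$. ∎

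### B. Reduction to set functions

For $S\subseteq\Omega$, define two functions of $(M,X^n)$:
$$
d(S)=3|S|+\log_qp(X_S|M),\qquad a(S)=\log_q\frac{p(X_S|M)}{p(X_S)}.
$$
The first is the pointwise entropy deficiency of $X_S$ given the message. The second is the information density between $X_S$ and the message.

**Lemma 3.** *There is a function $\Delta\ge0$ of $(M,X^n)$, with $L\,\mathbb E\Delta\le3nN$, such that*
$$
d(S')\le d(S)+3|S'\setminus S|\qquad\text{for all }S\subseteq S',\tag{9}
$$
$$
d(S)+d(S')\le d(S\cup S')+d(S\cap S')+\Delta\qquad\text{for all }S,S',\tag{10}
$$
$$
a(S)\le a(S')+\Delta\qquad\text{for all }S\subseteq S'.\tag{11}
$$

*Proof.* Inequality (9) says that $p(X_{S'}|M)\le p(X_S|M)$. Let $\Delta$ be the smallest number for which (10) and (11) hold. Taking $S=S'$ shows that $\Delta\ge0$. The variable $q^\Delta$ is the maximum of at most $2\cdot4^{nN}$ ratios of the forms
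$$
\frac{p(X_S|M)\,p(X_{S'}|M)}{p(X_{S\cup S'}|M)\,p(X_{S\cap S'}|M)}
\qquad\text{and}\qquad
\frac{p(M|X_S)}{p(M|X_{S'})}\quad(S\subseteq S').
$$
Each ratio has mean at most one, so (3) gives $L\,\mathbb E\Delta\le2nN+1\le3nN$. ∎

The information available to the two parties will be compared through
$$
g(\sigma)=\min_{\mathcal K\subseteq[n]}\Big[a(J_{\mathcal K})+d(J)-d(J_{\mathcal K})-\sum_{i\notin\mathcal K}t_i\Big],\qquad G_Z=\max_{\sigma\in\Sigma^n}g(\sigma),\tag{12}
$$
$$
h(S)=a(S)+\max_{T\subseteq B\setminus S}\big[d(S\cup T)-d(S)-|T|\big],\qquad G_Y=\min_{S\subseteq\Omega}h(S).\tag{13}
$$

**Lemma 4.** *For either channel, $I(M;Y^n)\le\Gamma+L\,\mathbb E[G_Y-G_Z]+6nN$.*

*Proof.* We treat the eavesdropper first. Fix $\sigma$ and let $V=\prod_iV_i$. Write $p(X_J+V)$ for the mass that the distribution of $X_J$ gives to the observed coset. Then
$$
2^{-\imath(M,Z^\sigma)}=\frac{p(X_J+V)}{p(X_J+V|M)}\le\frac{p(X_J+V)}{p(X_J|M)}.
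$$
Lemma 1 gives $\mathbb P[v\in V_i]\le\mathbf 1\{v=0\}+2q^{t_i-3|J_i|}$. Expanding the product over $i$, with $(M,X^n)$ fixed, yields
$$
\mathbb E_V\,2^{-\imath(M,Z^\sigma)}
\le2^n\sum_{\mathcal K\subseteq[n]}\frac{p(X_{J_{\mathcal K}})}{p(X_J|M)}\prod_{i\notin\mathcal K}q^{t_i-3|J_i|}
\le4^nq^{-g(\sigma)}.
$$
The last step holds because each summand is $q$ to the power minus the bracket in (12). Applying (3) to the variables $q^{g(\sigma)}2^{-\imath(M,Z^\sigma)}$ gives
$$
L\,\mathbb EG_Z\le\Gamma+n(N+2)\le\Gamma+2nN.\tag{14}
$$

For the receiver, condition on $B$ and the subspaces $\ell_\omega$, $\omega\in B$, which are independent of $(M,X^n)$. Let $Y_T=(X_\omega+\ell_\omega)_{\omega\in T}$. The variable $O_S=(X_S,Y_{B\setminus S})$ determines $Y_B$. For every $S$,
$$
\frac{p(Y_B|M)}{p(Y_B)}
=\frac{p(M|Y_B)}{p(M|O_S)}\cdot
\frac{p(X_S)\,q^{-2|B\setminus S|}}{p(O_S)}\cdot
\frac{p(O_S|M)\,q^{-h(S)}}{p(X_S)\,q^{-2|B\setminus S|}}\cdot q^{h(S)}.\tag{15}
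$$
The first two factors have mean at most one, since their numerators are probability distributions.

For the third factor, fix $(M,X^n,B)$ and average over the subspaces. The bound $\mathbb P[v\in\ell_\omega]\le\mathbf 1\{v=0\}+q^{-2}$ gives
$$
\mathbb E_\ell\,\frac{p(O_S|M)}{p(X_S)\,q^{-2|B\setminus S|}}
\le\sum_{T\subseteq B\setminus S}q^{2|T|}\frac{p(X_{S\cup T}|M)}{p(X_S)}
\le2^{nN}q^{h(S)}.
$$
So the third factor has mean at most $2^{nN}$.

Take logarithms in (15) at the minimizer of $h$, and bound each of the first three factors by its maximum over the $2^{nN}$ sets $S$. By (3),
$$
I(M;Y^n)\le L\,\mathbb EG_Y+4nN.
$$
Together with (14), this proves the lemma. ∎

It remains to choose modes for which $g(\sigma)$ is almost as large as $G_Y$. Since our bound on $\Delta$ is linear in $n$, we may apply (10) and (11) only a number of times that is independent of $n$.

### B′. How the two arguments differ

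For $W_1$, a use with many deficient cells can pay for the loss $3k$ of a large mode. In a use with few such cells, the receiver samples at most $s$ of them with high probability, and a small mode reads them all. For $W_2$, we pool the relevant cells of several simulated receivers until each use that matters has enough of them to pay for the loss $3s$.

### C. The first channel

**Lemma 5.** *For $W_1$,*
$$
\mathbb E[G_Y-G_Z]\le n\Big(\frac1{w^2}+\frac{9k}{\sqrt L}\Big)+(\sqrt L+1)\,\mathbb E\Delta.
$$

*Proof.* Condition on $(M,X^n)$, so that only $B$ is random. Define the cost
$$
\gamma(S)=\sum_i\min\{|S_i|,3k\}.
$$
Adding one cell raises $\gamma$ by at most one.

*Step 1: a decreasing sequence of sets.* Start with $\Omega^0=\Omega$. In round $j=0,1,\dots$, let $S^j$ maximize $d(S)-\gamma(S)$ over $S\subseteq\Omega^j$. Call use $i$ *light* in this round if $|S_i^j|\le3k$, and set
$$
\Omega^{j+1}_i=\begin{cases}S_i^j\cap B_i&\text{if }i\text{ is light},\\ S_i^j&\text{otherwise.}\end{cases}
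$$
Then $B\cap S^j\subseteq\Omega^{j+1}\subseteq S^j\subseteq\Omega^j$, and a light use stays light.

Stop at the first round $\rho$ in which at most $n/\sqrt L$ uses become light for the first time. Every earlier round creates more than $n/\sqrt L$ light uses, so $\rho\le\sqrt L$. Put $S^*=S^\rho$.

*Step 2: the modes.* Let $\mathcal E=\{i:s<|S_i^*|\le3k\}$. A use in $\mathcal E$ either first became light in round $\rho$, or first became light in a round $j<\rho$ and had $|S_i^j\cap B_i|>s$.

The procedure does not read $B_i$ before $i$ becomes light. Given the history up to that moment, $|S_i^j\cap B_i|$ is therefore binomial with mean at most $3kb=s/2$. By (4),
$$
\mathbb E|\mathcal E|\le n\big(L^{-1/2}+e^{-w^2}\big).\tag{16}
$$
Choose $\sigma$ by
$$
(J_i,t_i)=\begin{cases}(S_i^*,0)&\text{if }|S_i^*|\le s,\\ (\emptyset,0)&\text{if }i\in\mathcal E,\\ (S_i^*,3k)&\text{if }|S_i^*|>3k.\end{cases}
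$$
These modes belong to the list of $W_1$, and $t_i\le\min\{|S_i^*|,3k\}$. By (9),
$$
d(S^*)\le d(J)+9k|\mathcal E|.\tag{17}
$$

*Step 3: comparison.* Let $\mathcal K$ attain the minimum in $g(\sigma)$, and put $A=J_{\mathcal K}$. Let $T\subseteq B\setminus A$ attain the maximum in $h(A)$. Define $A^{-1}=A\cup T$ and $A^j=(A\cup T)\cap S^j$.

Since $A\subseteq S^*$ and $T\subseteq B$, we have $A^{j-1}\subseteq\Omega^j$ for $0\le j\le\rho$. Also $A^{j-1}\cap S^j=A^j$. Hence
$$
d(A^{j-1})-d(A^j)\le d(A^{j-1}\cup S^j)-d(S^j)+\Delta\le|A^{j-1}|-|A^j|+\Delta.\tag{18}
$$
The first inequality is (10), and the second uses the optimality of $S^j$.

Next, $A\subseteq A^\rho\subseteq S^*$. The optimality of $S^*$ gives
$$
d(A^\rho)\le d(S^*)-\gamma(S^*)+\gamma(A^\rho)
\le d(S^*)-\sum_{i\notin\mathcal K}t_i+|A^\rho|-|A|.\tag{19}
$$
Here we used $\gamma(A^\rho)\le\gamma(A)+|A^\rho|-|A|$ and $\gamma(S^*)-\gamma(A)\ge\sum_{i\notin\mathcal K}t_i$.

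Sum (18) over $j$ and apply (19) and (17). The result is
$$
d(A\cup T)-|T|\le d(J)-\sum_{i\notin\mathcal K}t_i+9k|\mathcal E|+(\rho+1)\Delta.
$$
Adding $a(A)-d(A)$ to both sides gives
$$
G_Y\le h(A)\le g(\sigma)+9k|\mathcal E|+(\sqrt L+1)\Delta.
$$
Finally, use $g(\sigma)\le G_Z$, (16), and $9ke^{-w^2}=720w^3e^{-w^2}\le w^{-2}$ for $w\ge4$. ∎

### D. The second channel

**Lemma 6.** *For $W_2$,*
$$
\mathbb E[G_Y-G_Z]\le\frac{2n}{w^2}+(r+1)\,\mathbb E\Delta.
$$

*Proof.* Condition on $(M,X^n)$ again, and define
$$
\phi(S)=\max_{T\subseteq S}\big[d(T)-|T|\big].
$$

*Step 1: discarding uses of little value.* Choose $\mathcal C\subseteq[n]$ to maximize $\mathbb E_B\,\phi(B_{\mathcal C})-|\mathcal C|/w^2$. This set does not depend on the realization of $B$. Comparison with $[n]$ shows that the loss $\beta=\phi(B)-\phi(B_{\mathcal C})$ satisfies
$$
\mathbb E_B\,\beta\le n/w^2.\tag{20}
$$
Let $\mathrm{Rel}(B)$ be the set that attains $\phi(B_{\mathcal C})$. Let $\pi_i$ be the probability that it contains a cell of use $i$.

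By (9), deleting one cell lowers $d(T)-|T|$ by at most two. Thus $\mathbb E_B[\phi(B_{\mathcal C})-\phi(B_{\mathcal C\setminus\{i\}})]\le2\pi_i$. Comparison of $\mathcal C$ with $\mathcal C\setminus\{i\}$ now gives
$$
\pi_i\ge\frac1{2w^2}\qquad(i\in\mathcal C).\tag{21}
$$

*Step 2: simulated receivers.* Call $i\in\mathcal C$ *frequent* if $\pi_i>1/(2w)$. For $i\in[n]$, $u\in[k]$ and $v\in[w]$, let $\xi_i^{u,v}$ be independent uniform cells of use $i$, with $\xi_i^{1,1}$ the receiver's actual cell. Define $r=kw$ samples by
$$
B_i^{u,v}=\begin{cases}\{\xi_i^{u,1}\}&\text{if }i\text{ is frequent},\\ \{\xi_i^{u,v}\}&\text{otherwise.}\end{cases}
$$
Each $B^{u,v}$ has the distribution of $B$, and $B^{1,1}=B$. The families $(B^{u,v})_{v\in[w]}$ are independent across $u$. Put
$$
T^{u,v}=\mathrm{Rel}(B^{u,v}),\qquad P=\bigcup_{u,v}T^{u,v},\qquad
\mathcal E=\{i\in\mathcal C:|P_i|\notin[20w^2,k]\}.
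$$
We claim that
$$
\mathbb P[i\in\mathcal E]\le\frac{r^2}{2N}+2e^{-5w}\qquad(i\in\mathcal C).\tag{22}
$$
The first term bounds the probability that the $r$ cells $\xi_i^{u,v}$ are not all distinct. There are then two cases.

- Suppose $i$ is frequent. Then $|P_i|\le k$ always. If the cells are distinct, $|P_i|$ is at least the number of $u$ with $T_i^{u,1}\ne\emptyset$. This number is binomial with mean $k\pi_i>40w^2$. By (4), it is below $20w^2$ with probability at most $e^{-5w^2}$.

- Suppose $i$ is not frequent. Let $\zeta_u$ be the fraction of $v\in[w]$ with $T_i^{u,v}\ne\emptyset$, and let $\zeta=\sum_u\zeta_u$. The $\zeta_u$ are independent, and (21) gives $\mathbb E\zeta=k\pi_i\in[40w,40w^2]$. By (4), $\zeta\in[20w,80w^2]$ except with probability at most $2e^{-5w}$. If the cells are distinct, $|P_i|=w\zeta$.

This proves (22).

*Step 3: the modes.* Choose the mode $(P_i,3s)$ for $i\in\mathcal C\setminus\mathcal E$, and $(\emptyset,0)$ for all other uses. This gives a valid mode sequence $\sigma$ for $W_2$. Let $\mathcal K$ attain the minimum in $g(\sigma)$, and put
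$$
A=J_{\mathcal K},\qquad\mathcal G=\mathcal C\setminus(\mathcal E\cup\mathcal K).
$$
For any $S\subseteq\Omega$ and any $T=T^{u,v}$, inequality (10) and the optimality of $T$ give
$$
d(S\cup T)-d(S)\ge d(T)-d(T\cap S)-\Delta\ge|T\setminus S|-\Delta.
$$
Adding the $r$ sets $T^{u,v}$ to $A$ one at a time, we obtain
$$
d(P)-d(A)\ge|P\setminus A|-r\Delta\ge20w^2|\mathcal G|-r\Delta.
$$
Since $|P_i|\le r$, inequality (9) gives $d(J)\ge d(P)-3r|\mathcal E|$. Also $\sum_{i\notin\mathcal K}t_i=18w^2|\mathcal G|$. Therefore
$$
G_Z\ge g(\sigma)\ge a(A)+2|\mathcal G|-3r|\mathcal E|-r\Delta.\tag{23}
$$

*Step 4: comparison.* Let $T^*=\mathrm{Rel}(B)$ and $S=T^*\cap A$. Because $T^*\subseteq P$, the set $T^*\setminus S$ lies in the uses $\mathcal G\cup\mathcal E$, with at most one cell in each. Hence
$$
\begin{aligned}
G_Y\le h(S)&\le a(S)-d(S)+|S|+\phi(B)\\
&=a(S)+\beta+d(T^*)-d(S)-|T^*\setminus S|\\
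&\le a(A)+\Delta+\beta+2|\mathcal G|+2|\mathcal E|.
\end{aligned}\tag{24}
$$
The first line uses $S\subseteq B$. The second uses $\phi(B)=\beta+d(T^*)-|T^*|$. The third uses (9) and (11).

Subtracting (23) from (24) gives
$$
G_Y-G_Z\le\beta+4r|\mathcal E|+(r+1)\Delta.
$$
By (5) and (22), for $w\ge4$,
$$
4r\,\mathbb E|\mathcal E|\le n\Big(\frac1{2w^2}+640w^4e^{-5w}\Big)\le\frac n{w^2}.
$$
Together with (20), this proves the lemma. ∎

*Proof of Theorem 2.* Insert Lemma 5 or Lemma 6 into Lemma 4, and use $L\,\mathbb E\Delta\le3nN$. Then $(I(M;Y^n)-\Gamma)/n$ is at most
$$
\frac L{w^2}+(9k+3N)\sqrt L+9N\quad\text{for }W_1,\qquad
\frac{2L}{w^2}+3N(r+3)\quad\text{for }W_2.
$$
Both expressions are at most $2L/w^2+4rN\sqrt L$. The two parts of Lemma 2 now give (7) and (8). ∎

## V. Applications

### A. Parallel wiretap channels

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $c,K>0$, and pairs of wiretap channels with a common input alphabet $\mathcal X$ of arbitrarily large size, such that*
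$$
C_{\rm p}(W_1\times W_2)\ge c\log|\mathcal X|,\qquad
\overline C_\alpha(W_1)+\overline C_\alpha(W_2)\le\eta\,c\log|\mathcal X|
$$
*for all $\alpha\in[1+K/\log|\mathcal X|,\ \infty]$.*

*Proof.* Take $w=\lceil1280/\eta\rceil$ and any prime power $q$ with $L\ge(10w^2rN)^2$. Then $4rN\sqrt L+N\le L/(2w^2)$. Since $\alpha'N=N+N/(\alpha-1)$,
$$
\delta_\alpha\le\frac{3L}{w^2}\qquad\text{whenever}\qquad\alpha\ge1+\frac{2w^2N}{L}.\tag{25}
$$
Fano's inequality and (7) give $\overline C_\alpha(W_\theta)\le\delta_\alpha$ for $\theta=1,2$. In the range (25), the two capacities therefore sum to at most $6L/w^2\le\eta bL$.

Theorem 1 gives the joint rate $bL$. As $\log|\mathcal X|=3NL$, we may take $c=b/(3N)$ and $K=6w^2N^2$. ∎

**Corollary 1.** *Fix $\alpha\in(1,\infty]$. Let $f$ be a function of finite wiretap channels with $f(W_1\times W_2)=f(W_1)+f(W_2)$. Then there is no finite constant $\kappa\geq1$ such that $f\le C_\alpha\le\kappa f$ for all channels.*

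*Proof.* Such a bound would give $C_\alpha(W_1\times W_2)\le\kappa\,(C_\alpha(W_1)+C_\alpha(W_2))$. This contradicts (1) and Theorem 3 for $\eta<1/\kappa$ and large $|\mathcal X|$. ∎

### B. The single-letter rate with a stochastic encoder

**Theorem 4.** *For every $\eta\in(0,1)$ there are constants $c,K>0$, and wiretap channels $W$ with arbitrarily large input alphabet $\mathcal X$, such that*
$$
C_{\rm p}(W)\ge c\log|\mathcal X|,\qquad F_\alpha(W)\le\eta\,c\log|\mathcal X|
$$
*for all $\alpha\in[1+K/\log|\mathcal X|,\ \infty]$.*

*Proof.* Take $W_1,W_2$ from the proof of Theorem 3. The channel $W$ has input $(\theta,x)$ with $\theta\in\{1,2\}$. It sends $x$ through $W_\theta$ and reveals $\theta$ to both parties.

Fix a distribution of $(U,\Theta,X)$. Let $R'_{\alpha,\theta}$ be the quantity (2) for the channel $W_\theta$ and the distribution $p_{UX|\Theta=\theta}$. Use an optimal kernel $\tau$ in each branch. The chain rule gives
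$$
R'_\alpha\ge I(U;\Theta)+\sum_\theta p(\theta)R'_{\alpha,\theta},\qquad
I(U;Y)=I(U;\Theta)+\sum_\theta p(\theta)I(U;Y|\Theta=\theta).
$$
By (8), $F_\alpha(W)\le\delta_\alpha$. This is at most $3L/w^2$ in the range (25).

For the lower bound, group the uses in pairs and draw the two flags independently and uniformly. If they differ, send $u$ as in Theorem 1. Otherwise send two independent uniform vectors. For every $u$, the eavesdropper's two outputs are distributed as under independent uniform inputs to $W$. With $U$ uniform, the receiver's mutual information is at least $bL/2$ per pair. Hence $C_{\rm p}(W)\ge bL/4$.

Now $3NL\le\log|\mathcal X|\le4NL$. The constants $c=b/(16N)$ and $K=8w^2N^2$ satisfy both claims, because $w\ge1280/\eta$. ∎

**Remark 1.** Theorem 4 disproves the candidate formula of [1] for every $\alpha\in(2,\infty)$. It also contradicts the converse for stochastic encoders stated in [2], and quoted in [1], for $\alpha\in(1,2]\cup\{\infty\}$. Fixing the reference distribution in advance does not remove the contradiction. Our code exactly reproduces the i.i.d. output of the uniform input, while the bound on $F_\alpha$ covers every input distribution. The achievability, resolvability and deterministic-encoder results of those papers are not affected.

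### C. Orders close to one

The restriction on $\alpha$ in Theorems 3 and 4 is necessary, up to the value of $K$.

**Theorem 5.** *Let $\alpha\in(1,\infty)$ and $\varepsilon=2(\alpha-1)\log^2(|\mathcal X|+1)$. For all wiretap channels $W,W_1,W_2$ with input alphabet $\mathcal X$,*
$$
C_\alpha(W)\le F_\alpha(W)+\varepsilon,\qquad
C_\alpha(W_1\times W_2)\le C_\alpha(W_1)+C_\alpha(W_2)+2\varepsilon.
$$
*In particular, both gaps are $o(\log|\mathcal X|)$ when $(\alpha-1)\log|\mathcal X|\to0$.*

The proof, in Appendix B, uses a continuity estimate for Rényi divergence of the kind found in [21].

## VI. Conclusion

At every order $\alpha>1$, the secrecy capacity of finite memoryless wiretap channels with stochastic encoders is not additive. Joint coding can gain an arbitrarily large factor and an amount linear in $\log|\mathcal X|$, even when the joint code must be perfectly secret. The single-letter random-binning rate can be improved by the same margins. Linear gaps first become possible when $\alpha-1$ is of order $1/\log|\mathcal X|$.

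The alphabets in our examples are very large, and the constants have not been optimized. We have shown that the separate capacities are small relative to the joint capacity, and we do not claim that they vanish. It remains open whether additivity already fails for binary inputs.

## Appendix

### A. Proof of Lemma 1

1. A nonzero vector lies in exactly one of the $q^2+q+1$ one-dimensional subspaces of $\mathbb F_q^3$.

2. Any $t$ coordinates of a Reed–Solomon code of dimension $t$ may be prescribed freely, and they determine the codeword. Scaling the coordinates preserves this property.

3. Let $\nu=3|J|$, and let $v$ have Hamming weight $\mu\ge1$. Then $\mathbb P[v\in V]$ is the number of Reed–Solomon codewords with the same support as $v$, divided by $(q-1)^\mu$. There are no such codewords if $\mu\le\nu-t$. Otherwise, each is determined by its $\nu-\mu$ zeros and by its entries at $t-\nu+\mu$ fixed positions of the support. Thus
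$$
\mathbb P[v\in V]\le(q-1)^{t-\nu}\le2q^{t-\nu},
$$
where the last step uses $(1-1/q)^{3N}\ge1-3N/q\ge1/2$. ∎

### B. Proof of Theorem 5

It suffices to prove
$$
C_1(W)\le F_\alpha(W)+\varepsilon.\tag{26}
$$
The first claim then follows from (1). The second follows from (1), the additivity of $C_1$, and $F_\alpha\le C_\alpha$. We may assume $|\mathcal X|\ge2$.

Fix $p_{UX}$ and a kernel $\tau$ in (2), and let $\tau_{UZ}$ be the induced joint distribution. By data processing, the bracket in (2) is at most
$$
D(\tau_{UZ}\|p_Up_Z)-\alpha'D(\tau_{UZ}\|p_{UZ})
=\mathbb E_\tau\log\frac{p(U,Z)}{p(U)p(Z)}-\frac{D(\tau_{UZ}\|p_{UZ})}{\alpha-1}.
$$
The Gibbs variational inequality therefore gives
$$
R'_\alpha\le D_\alpha(p_{UZ}\|p_Up_Z).\tag{27}
$$
Taking $U$ constant shows that $F_\alpha\ge0$.

Put $\lambda=\ln(|\mathcal X|+1)>1$ and $\vartheta=(\alpha-1)\lambda$. If $\vartheta>1$, then $\varepsilon\ge\log|\mathcal X|\ge C_1$, and (26) holds.

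Suppose $\vartheta\le1$. Choose $p_{UX}$ attaining $C_1$ with $|\mathcal U|\le|\mathcal X|$, and let $\jmath=\ln\frac{p(U,Z)}{p(U)p(Z)}$. Then
$$
\mathbb Ee^{\jmath}=\sum_{u,z}p(z|u)\,p(u|z)\le|\mathcal X|,\qquad\mathbb Ee^{-\jmath}\le1.
$$
Hence $\mathbb Ee^{|\jmath|}\le e^\lambda$, and Jensen's inequality gives $\mathbb Ee^{|\jmath|/\lambda}\le e$.

The power series of the exponential shows that $e^{\vartheta y}\le1+\vartheta y+\vartheta^2e^{|y|}$. Setting $y=\jmath/\lambda$, we get
$$
\ln\mathbb Ee^{(\alpha-1)\jmath}\le(\alpha-1)\,\mathbb E\jmath+e\vartheta^2.
$$
Converting to bits and using (27),
$$
R'_\alpha\le I(U;Z)+(e\ln2)(\alpha-1)\log^2(|\mathcal X|+1)\le I(U;Z)+\varepsilon.
$$
This proves (26). ∎
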